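# Limits of Test-Sets and Perturbations for Total Dual Integrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Shea and Sebő proposed testing total dual integrality by means of test-sets and, for set packing polytopes, by means of perturbations that triangulate the normal fan. We give lower bounds for both methods.

For every $k\ge3$ we construct a split graph with $k$ maximal cliques, and a regular unimodular refinement of the normal fan of its stable set polytope, for which every test-set has at least $(2^{\lceil k/2\rceil}-1)(2^{\lfloor k/2\rfloor}-1)$ vectors. A parity argument shows that no TDI system of codimension $k$ needs more than $2^k-1$. It follows that the largest number of primitive collections of a complete nonsingular fan of Picard number $k$ is $2^k-O(2^{k/2})$. This determines asymptotically a function introduced by Batyrev.

The same family of graphs shows that it is coNP-complete to decide whether a normal fan is unimodular, even when the fan is known to be a triangulation refining that of the stable set polytope of a split graph. Unless P = NP, this gives a negative answer to a problem of O'Shea and Sebő. Recognizing smooth Fano polytopes is coNP-complete as well.

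## 1. Introduction

Let $A\in\mathbb Z^{d\times n}$ have rank $d$, and call $k:=n-d$ its *codimension*. We always take $\mathbf c\in\mathbb R^n$ such that $Q_{\mathbf c}:=\{\mathbf y:\mathbf yA\le\mathbf c\}$ is nonempty. Write
$$\mathrm{LP}_{A,\mathbf c}(\mathbf b):=\text{minimize }\{\mathbf c\cdot\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},$$
and $\mathrm{IP}_{A,\mathbf c}(\mathbf b)$ for the same program over $\mathbb N^n$. The system $\mathbf yA\le\mathbf c$ is *totally dual integral* (TDI) if the linear program has an integer optimum for every integer $\mathbf b$ for which it is feasible.

The inequalities tight at a point of $Q_{\mathbf c}$ form a *cell*. The cells form the regular subdivision $\Delta_{\mathbf c}$, which is realized by the normal fan of $Q_{\mathbf c}$. It is a *triangulation* if every cell indexes linearly independent columns. A triangulation is *unimodular* if every maximal cell indexes a basis of $\mathbb Z^d$. We say that $\Delta_{\mathbf c'}$ *refines* $\Delta_{\mathbf c}$ if each cell of the former lies in a cell of the latter.

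Put $L:=\{\mathbf u\in\mathbb Z^n:A\mathbf u=\mathbf 0\}$. A *test-set* is a set of vectors $\mathbf u\in L$ with $\mathbf c\cdot\mathbf u>0$ such that one of them can be subtracted from any non-optimal solution of any $\mathrm{IP}_{A,\mathbf c}(\mathbf b)$ without leaving $\mathbb N^n$.

The *set packing matrix* of a graph on $d$ vertices has as columns the incidence vectors of the maximal cliques, followed by the columns of $-I_d$. Its codimension is the number of maximal cliques. For such a matrix, $\mathbf c$ denotes $(\mathbf 1,\mathbf 0)$. If the graph is perfect, then $Q_{\mathbf c}$ is its stable set polytope.

O'Shea and Sebő [13] characterized TDI systems by the existence of test-sets whose positive entries all equal $1$. They also showed that for a perfect graph some $\Delta_{\mathbf c'}$ is a unimodular triangulation refining $\Delta_{\mathbf c}$. In their experiments the test-set of the perturbed system, which is a reduced Gröbner basis, was a very short certificate. They asked whether unimodularity of a normal fan can be decided in polynomial time [13, Problem 3.2], hoping for a geometric perfectness test. We study how long the certificate can be, and how hard the decision problem is.

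Our main result is proved in Section 3.

**Theorem 3.3.** *For every $k\ge3$ there are a split graph with $k$ maximal cliques and at most $k^2$ vertices, and a vector $\mathbf c'$, such that $\Delta_{\mathbf c'}$ is a unimodular triangulation refining $\Delta_{\mathbf c}$ and every test-set for $\mathrm{IP}_{A,\mathbf c'}$ has at least*
$$(2^{\lceil k/2\rceil}-1)(2^{\lfloor k/2\rfloor}-1)$$
*elements. Here $A$ is the set packing matrix of the graph.*

Every TDI system of codimension $k$ has a test-set with at most $2^k-1$ elements (Proposition 2.2). So the construction is optimal up to a factor $1+O(2^{-k/2})$.

For a unimodular triangulation, the vectors of a smallest test-set correspond to the *primitive collections* of toric geometry, that is, to the minimal sets of rays lying in no common cone. Let $B(k)$ be the largest number of primitive collections of a complete nonsingular fan of any dimension $d$ with $d+k$ rays. The number $k$ is the Picard number of the fan. The earlier results on $B(k)$ that we know of are the following.

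- Batyrev [1] found at most five primitive collections for projective fans with $k=3$. He conjectured that $B(k)$ is finite and asked whether it grows at most quadratically.
- Hoşten [11] constructed projective fans with more than $2^{k/2}$ primitive collections, and related the question to Gröbner bases of integer programs.
- Choi and Park [5] proved that $B(k)$ is finite. Their argument reduces to complexes with at most $2^k-1$ vertices, and so gives a doubly exponential bound.
- Choi, Jang and Vallée [4] classified the fans with $k=4$.

**Corollary 3.6.** *For $k\ge3$,*
$$(2^{\lceil k/2\rceil}-1)(2^{\lfloor k/2\rfloor}-1)\le B(k)\le2^k-1 .$$
*In particular $B(k)/2^k\to1$. The lower bound also holds for smooth toric Fano varieties.*

The upper bound is a short application of a classical parity argument. The new ingredient is a construction in which almost every class of $L/2L$ contains an indispensable test vector.

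We turn to the decision problem. Recognizing integer polyhedra [15], TDI systems [6] and Hilbert bases [14] is coNP-hard, and so is recognizing non-degeneracy [3]. These results do not decide the complexity of testing non-degeneracy and total dual integrality together. Guenin and Tunçel [9] characterized the non-degenerate TDI systems in terms of the integrality of shifted polyhedra. In Section 4 we prove:

**Theorem 4.1.** *Deciding whether $\Delta_{\mathbf c'}$ is a unimodular triangulation is coNP-complete in each of the following cases.*

1. *$A$ is the set packing matrix of a split graph, $\mathbf c'$ is an integer vector written in unary, and $\Delta_{\mathbf c'}$ is known to be a triangulation refining $\Delta_{\mathbf c}$.*
2. *$A$ is the set packing matrix of a chordal graph and $\mathbf c'=(1,\dots,1)$. The question is then whether the convex hull of the columns of $A$ is a smooth Fano polytope.*

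*In case 1, the Exponential Time Hypothesis excludes a running time of $2^{o(n)}$ times a polynomial in the input size.*

A *smooth Fano polytope* is a lattice polytope with the origin in its interior, in which the vertices of each facet form a lattice basis. We use [17] for standard facts on linear programming and total unimodularity.

## 2. TDI Systems

In this section we identify the size of a smallest test-set and bound it from above. We write $\mathbf 1_P$ for the incidence vector of a set $P$, and $\mathbf u=\mathbf u^+-\mathbf u^-$ for the decomposition of a vector into its positive and negative parts. We abbreviate $\sum_{j\in r}z_j$ to $z(r)$.

Call a subset of $[n]$ a *face* if it is contained in a cell of $\Delta_{\mathbf c}$. By complementary slackness, $\mathbf x\ge\mathbf 0$ is optimal for $\mathrm{LP}_{A,\mathbf c}(A\mathbf x)$ exactly when its support is a face. Hence
$$\mathbf u\in L,\ \ \mathbf c\cdot\mathbf u>0\quad\Longrightarrow\quad\operatorname{supp}(\mathbf u^+)\text{ is not a face}.\tag{1}$$

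Suppose the system is TDI. For each minimal non-face $P$, fix an integer optimum $\beta_P$ of $\mathrm{LP}_{A,\mathbf c}(A\mathbf 1_P)$ and put
$$\mathbf u_P:=\mathbf 1_P-\beta_P\in L .$$
The next lemma is essentially contained in [13, Theorem 2.5].

**Lemma 2.1.** *For a TDI system, $\mathbf u_P^+=\mathbf 1_P$ for every minimal non-face $P$, and the vectors $\mathbf u_P$ form a test-set of minimum size.*

*Proof.* Since $\mathbf 1_P$ is not optimal, $\mathbf c\cdot\mathbf u_P>0$. We have $\mathbf u_P^+\le\mathbf 1_P$, so (1) and the minimality of $P$ give equality.

By total dual integrality, $\mathbf x\in\mathbb N^n$ is non-optimal for its integer program exactly when its support contains a minimal non-face $P$. In that case $\mathbf x-\mathbf u_P\ge\mathbf 0$. So the $\mathbf u_P$ form a test-set.

Conversely, any test-set contains, for each $P$, a vector $\mathbf u$ with $\mathbf u^+\le\mathbf 1_P$. As before, $\mathbf u^+=\mathbf 1_P$. $\square$

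For a unimodular triangulation with $\mathbf c\ge\mathbf 0$, these vectors are the elements of the reduced Gröbner basis of the toric ideal of $A$ [18, Chapter 8].

The following proof uses the parity argument of Doignon [7] and Scarf [16]. Batyrev used the same device to bound the number of vertices of a smooth Fano polytope [2, Proposition 2.1.11].

**Proposition 2.2.** *A TDI system of codimension $k$ has a test-set with at most $2^k-1$ elements.*

*Proof.* The group $L/2L$ has $2^k$ elements. Each $\mathbf u_P$ has an entry equal to $1$, so it is not in $2L$.

Suppose $\mathbf u_P-\mathbf u_{P'}\in2L$. Then $\mathbf u:=(\mathbf u_P+\mathbf u_{P'})/2$ lies in $L$ and has positive cost. It has a positive entry only where both summands equal $1$. By (1), $P\cap P'$ is not a face, and so $P=P'$. $\square$

**Remark 2.3.** The same bound holds for the primitive collections of a complete nonsingular fan, projective or not. Let the columns of $A$ be its primitive ray generators. Each integer $\mathbf b$ equals $A\beta$ for a unique $\beta\in\mathbb N^n$ supported on a cone. Use this to define $\beta_P$ and $\mathbf u_P$.

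If $\mathbf u_P^+\ne\mathbf 1_P$, then $\mathbf u_P^+$ and $\mathbf u_P^-$ are both supported on cones. This gives $\mathbf u_P=\mathbf 0$, which is impossible. So $\mathbf u_P^+=\mathbf 1_P$, and $\mathbf u_P\notin2L$.

If $\mathbf v:=(\mathbf u_P-\mathbf u_{P'})/2$ lies in $L$, then $\mathbf v^+$ is supported in $\operatorname{supp}\beta_{P'}$ and $\mathbf v^-$ in $\operatorname{supp}\beta_P$. Hence $\mathbf v=\mathbf 0$ and $P=P'$.

We shall recognize unimodular triangulations by the following standard criterion.

**Lemma 2.4.** *$\Delta_{\mathbf c}$ is a triangulation if and only if $\mathrm{LP}_{A,\mathbf c}(\mathbf b)$ has a unique optimum for every integer $\mathbf b$ for which it is feasible. A triangulation is unimodular if and only if all these optima are integer.*

*Proof.* If a cell $\sigma$ indexes dependent columns, then $\mathbf 1_\sigma$ can be moved along the dependence without losing optimality. If all cells index independent columns, the optimum is unique, since the average of two optima is supported in a cell.

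The columns of a maximal cell of a triangulation generate every integer vector of their cone with integer coefficients exactly when they form a basis of $\mathbb Z^d$. This gives the second statement. $\square$

## 3. Set Packing

Both of our theorems use the following graphs. Let $\mathcal R$ be a family of subsets of $[q]$ that contains $\emptyset$ and $[q]$. We call its members *rows*. Take a vertex $v_r$ for each row $r$, and further pairwise disjoint vertex sets $Z_0,Z_1,\dots,Z_q$, of which only $Z_0$ may be empty. Put
$$K_0:=Z_0\cup\{v_r:r\in\mathcal R\},\qquad K_j:=Z_j\cup\{v_r:j\notin r\}\quad(1\le j\le q).$$
Let $G$ be the union of the complete graphs on these sets.

The vertices of $Z_j$ lie only in $K_j$, and $v_{[q]}$ lies only in $K_0$. So the maximal cliques of $G$ are $K_0,\dots,K_q$, and $k=q+1$. The vertices of the sets $Z_j$ are simplicial, and deleting them leaves a clique. Thus $G$ is chordal, and in particular perfect. It is a split graph if $Z_0=\emptyset$ and $|Z_j|=1$ for $j\ge1$.

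Let $A$ be the set packing matrix of $G$. Given positive integers $w_1,\dots,w_q$ and an integer $N>w([q])$, define
$$\mathbf c':=(N,\ N-w_1,\ \dots,\ N-w_q,\ \mathbf 0).$$
Note that $\mathbf c'/N$ tends to $\mathbf c$ as $N$ grows. For $\gamma\in\mathbb N^{\mathcal R}$, consider the packing program
$$\Pi(\gamma):\quad\text{maximize } w\cdot\xi\quad\text{over}\quad X_\gamma:=\{\xi\in\mathbb R^q_{\ge0}:\ \xi(r)\le\gamma_r\ \text{ for all }r\in\mathcal R\}.$$

**Lemma 3.1.**

1. *$\Delta_{\mathbf c'}$ refines $\Delta_{\mathbf c}$, and every column of $A$ belongs to a cell of $\Delta_{\mathbf c'}$.*
2. *$\Delta_{\mathbf c'}$ is a triangulation if and only if every $\Pi(\gamma)$ has a unique optimum. It is then unimodular if and only if all these optima are integer.*

*Proof.* Fix $\mathbf b\in\mathbb Z^d$. Let $\ell_j$ be the largest of $0$ and the numbers $b_v$ with $v\in Z_j$. Put
$$\lambda_r:=b_{v_r}+\ell(r)\quad(r\ne[q]),\qquad\lambda_{[q]}:=\max(b_{v_{[q]}},\ell_0)+\ell([q]).$$
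A solution of $A\mathbf x=\mathbf b$ is determined by its entries at the cliques. We may therefore use the coordinates
$$t:=\mathbf c\cdot\mathbf x=\sum_{j=0}^qx_{K_j},\qquad\xi_j:=x_{K_j}-\ell_j\quad(1\le j\le q).$$
The solution is integer exactly when these coordinates are. The condition $\mathbf x\ge\mathbf 0$ becomes
$$\xi\ge\mathbf 0,\qquad\xi(r)\le t-\lambda_r\quad(r\in\mathcal R),$$
and $\mathbf c'\cdot\mathbf x$ equals $Nt-w\cdot\xi$ up to a constant.

The least feasible value of $t$ is $t_0:=\max_r\lambda_r$. Suppose $(t_0+\delta,\xi)$ is feasible with $\delta>0$. Replacing each $\xi_j$ by $\max(0,\xi_j-\delta)$ gives a feasible solution with $t=t_0$, and lowers the cost by at least $\delta(N-w([q]))>0$. Hence
$$\text{the optima for }\mathbf c'\text{ are the pairs }(t_0,\xi)\text{ with }\xi\text{ optimal for }\Pi(\gamma),\quad\gamma_r:=t_0-\lambda_r.\tag{2}$$

In particular, every optimum for $\mathbf c'$ is optimal for $\mathbf c$. Applying this to incidence vectors of cells proves the refinement.

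If $\mathbf b$ is the $i$th column of $A$, then the $i$th unit vector is the only optimum for $\mathbf c$. For a clique this is seen at a vertex lying in no other maximal clique. For a column of $-I_d$ it follows from $t=0$. So this unit vector is optimal for $\mathbf c'$, which completes part 1.

Every program $\Pi(\gamma)$ occurs in (2). Indeed, the value $\gamma_\emptyset$ is immaterial, so we may assume it is $0$. Take $b_{v_r}:=\max_{r'}\gamma_{r'}-\gamma_r$, and $b_v:=0$ at all other vertices. Part 2 now follows from Lemma 2.4. $\square$

**Remark 3.2.** The conditions in Lemma 3.1 do not involve the sizes of the sets $Z_j$. If $N\ge w([q])+|\mathcal R|+2$, we can choose these sizes so that $|K_j|=c'_{K_j}-1$ for $j=0,\dots,q$. Then $\mathbf c'-\mathbf 1A=(1,\dots,1)$, and so $\Delta_{\mathbf c'}=\Delta_{(1,\dots,1)}$.

The maximal cells of this subdivision are the sets of columns lying on the facets of the convex hull of the columns. It is therefore a unimodular triangulation exactly when that convex hull is a smooth Fano polytope. Enlarging the sets $Z_j$ is a form of the wedge construction, which Haase and Melnikov [10] used to produce reflexive polytopes.

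**Theorem 3.3.** *For every $k\ge3$ there are a split graph with $k$ maximal cliques and at most $k^2$ vertices, and a vector $\mathbf c'$, such that $\Delta_{\mathbf c'}$ is a unimodular triangulation refining $\Delta_{\mathbf c}$ and every test-set for $\mathrm{IP}_{A,\mathbf c'}$ has at least $(2^{\lceil k/2\rceil}-1)(2^{\lfloor k/2\rfloor}-1)$ elements.*

For $k=6$ the graph has $22$ vertices and needs at least $49$ test vectors, against the upper bound $63$. The chordal graph in [13, §4] also has six maximal cliques, and the Gröbner basis computed there has six elements.

We now describe the construction. Let $m,l\ge1$ and $q:=m+l$. Split $[q]$ into
$$H:=\{1,\dots,m\},\qquad J:=\{m+1,\dots,q\}.$$
A *suffix* is a set $\{i,\dots,m\}$ with $1\le i\le m+1$, so it may be empty. The rows are:

- $\emptyset$ and $[q]$;
- all intervals of $H$;
- all sets $S\cup\{j\}$, where $S$ is a suffix and $j\in J$;
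- all two-element subsets of $J$.

Every singleton is a row. Every row meets $H$ in a possibly empty interval, and this interval is a suffix if the row meets $J$.

For $z\in\mathbb R^q$, write $z\succ\mathbf 0$ if the first nonzero term of
$$f_0(z),\dots,f_q(z)\ :=\ z(H),\ \ z_{m+1},\dots,z_q,\ \ z_m,z_{m-1},\dots,z_1$$
is positive. This defines a translation invariant total order on $\mathbb R^q$.

The polytopes $X_\gamma$ have only finitely many edge directions in all. So for a small rational $\delta>0$, the linear form $\sum_i\delta^if_i$ is positive on every edge direction $z\succ\mathbf 0$. Let $w$ be a positive integer multiple of its coefficient vector with integer entries. All entries of $w$ are positive, and the unique optimum of $\Pi(\gamma)$ is the $\succ$-greatest point of $X_\gamma$.

Unlike the perturbation in [13], this one is not lexicographic in the cliques. The columns of $H$ have almost equal weights, and ties between them are broken only after all columns of $J$ have been considered. Integrality therefore needs a proof. Its middle step is Fulkerson's greedy argument [8].

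**Lemma 3.4.** *For every $\gamma\in\mathbb N^{\mathcal R}$, the $\succ$-greatest point of $X_\gamma$ is integer.*

*Proof.* The projection of $X_\gamma$ to $\mathbb R^H$ is given by $\xi\ge\mathbf 0$ and the inequalities $\xi(r\cap H)\le\gamma_r$. Interval matrices are totally unimodular, so this projection is an integer polytope.

In terms of the prefix sums $\pi_i:=\xi_1+\dots+\xi_i$, with $\pi_0=0$, all its constraints bound differences $\pi_i-\pi_j$. Such a system is closed under taking the coordinatewise maximum of two solutions. Hence one point $\xi^\circ$ of the projection maximizes all prefix sums at once. It is a vertex, and so it is integer.

The point $\xi^\circ$ maximizes $\xi(H)$, and among the maximizers it minimizes $\xi(S)$ for every suffix $S$. Every row that meets $J$ meets $H$ in a suffix. So in any point of $X_\gamma$ that maximizes $\xi(H)$, we may replace the $H$-part by $\xi^\circ$ and remain in $X_\gamma$.

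The $J$-part $\eta^*$ of the greatest point is therefore the lexicographic maximum of
$$\{\eta\in\mathbb R^J_{\ge0}:\ \eta(r\cap J)\le\gamma_r-\xi^\circ(r\cap H)\ \text{ for all }r\}.$$
This system has $0$–$1$ coefficients and nonnegative integer right hand sides. Raising the coordinates one after another as far as possible shows that $\eta^*$ is integer.

With $\eta^*$ fixed, the $H$-part of the greatest point is a vertex of
$$\{\xi\in\mathbb R^H_{\ge0}:\ \xi(r\cap H)\le\gamma_r-\eta^*(r\cap J)\ \text{ for all }r\}.$$
This is again an integer polytope. $\square$

By Lemma 3.1, $\Delta_{\mathbf c'}$ is a unimodular triangulation. To count its minimal non-faces, we parametrize $L$ by $(\tau,z)\in\mathbb Z\times\mathbb Z^q$. The vector $\mathbf u(\tau,z)$ has the entries

- $-z_j$ at $K_j$ and at the vertices of $Z_j$, for $1\le j\le q$;
- $\tau+z(r)$ at $v_r$;
- $\tau+z([q])$ at $K_0$ and at the vertices of $Z_0$.

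Subtracting it from a solution lowers $t$ by $\tau$ and adds $z$ to $\xi$. Call it *improving* if $\tau>0$, or if $\tau=0$ and $z\succ\mathbf 0$.

By (2), the optimum for $\mathbf c'$ has the least $t$ and, subject to this, the $\succ$-greatest $\xi$. So every $\mathbf u_P$ is improving, and the positive support of every improving vector is a non-face.

We single out three types of improving vectors. For $O\subseteq H$, let $\operatorname{alt}(O)$ be the vector with entries $+1,-1,+1,\dots$ at the elements of $O$, in increasing order, and $0$ elsewhere.

- **Type A.** $\tau=1$ and $z=-\mathbf 1_Y$, where $Y\subseteq[q]$ meets both $H$ and $J$.
- **Type B.** $\tau=0$ and $z=\operatorname{alt}(O)-\mathbf 1_T$, where $|O|$ is odd and $\emptyset\ne T\subseteq J$.
- **Type C.** $\tau=0$ and $z=\operatorname{alt}(O)+\mathbf 1_{\{j_0\}}-\mathbf 1_{T\setminus\{j_0\}}$, where $|O|$ is even, $\emptyset\ne T\subseteq J$ and $j_0=\min T$.

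**Lemma 3.5.** *Let $\mathbf u$ be of type A, B or C. If $\mathbf u'\in L$ is improving and $(\mathbf u')^+\le\mathbf u^+$, then $\mathbf u'=\mathbf u$.*

*Proof.* Write $\mathbf u=\mathbf u(\tau,z)$ and $\mathbf u'=\mathbf u(\tau',z')$. The hypothesis gives
$$z'_j\ge\min(0,z_j)\quad(j\in[q]),\qquad\tau'+z'(r)\le\max\bigl(0,\tau+z(r)\bigr)\quad(r\in\mathcal R).\tag{3}$$
The row $\emptyset$ gives $0\le\tau'\le\tau$. We also use the following consequence of the definition of $\succ$.

$(*)$ *If $z'\succ\mathbf 0$, $z'(H)\le0$ and $z'_j\le0$ for all $j\in J$, then $z'$ vanishes on $J$ and $z'(S)>0$ for some suffix $S$.*

Indeed, $z'(H)$ and all entries in $J$ must be zero, and the last nonzero entry in $H$ must be positive.

**Type A.** If $\tau'=1$, the singleton rows give $z'\le-\mathbf 1_Y$, while (3) also gives $z'\ge-\mathbf 1_Y$. So $\mathbf u'=\mathbf u$.

Suppose $\tau'=0$. Then $z'\succ\mathbf 0$, and $z'(r)\le0$ for every row $r$ that meets $Y$. The row $H$ forces $z'(H)=0$. The rows $H\cup\{j\}$ then give $z'_j\le0$ for $j\in J$. Choose $j_0\in Y\cap J$. By $(*)$, $z'(S\cup\{j_0\})>0$ for some suffix $S$. This row meets $Y$, which is a contradiction.

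For the other two types we have $\tau'=0$ and $z'\succ\mathbf 0$. The singleton rows together with (3) give $z'_j\in\{0,z_j\}$ for all $j$. For $o\in H$, put $I_o:=\{1,\dots,o\}$ and $S_o:=\{o,\dots,m\}$. Then
$$z'(I_o)+z'(S_o)=z'(H)+z'_o.\tag{4}$$

**Type B.** Here $z(H)=1$, and $z(S)\le1$ for every suffix $S$. So $z'(S\cup\{j\})\le0$ for all suffixes $S$ and all $j\in T$. If $z'(H)\le0$, this contradicts $(*)$. Hence $z'(H)=1$.

The rows $H\cup\{j\}$ now give $z'_j=-1$ for $j\in T$. If $o\in H$ and $z_o=-1$, then $z(I_o)=z(S_o)=0$. By (3) and (4), $1+z'_o\le0$. So $z'$ keeps every negative entry of $z$ in $H$. Since $z'(H)=z(H)$, it keeps every positive entry there too. Thus $z'=z$.

**Type C.** Here $z(S)\le0$ for every suffix $S$, so the same holds for $z'$. In particular $z'(H)=0$. By $(*)$ we cannot have $z'_{j_0}=0$, so $z'_{j_0}=1$. The rows $\{j_0,j\}$ then give $z'_j=-1$ for $j\in T\setminus\{j_0\}$.

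If $o\in H$ and $z_o=-1$, then $z(I_o)=0$ and $z(S_o\cup\{j_0\})=0$. Hence $z'(I_o)\le0$ and $z'(S_o)\le-1$, and (4) gives $z'_o=-1$. Since $z'(H)=z(H)$, it follows again that $z'=z$. $\square$

*Proof of Theorem 3.3.* Take $m:=\lceil k/2\rceil-1$ and $l:=\lfloor k/2\rfloor$, with $Z_0=\emptyset$ and $|Z_j|=1$ for $j\ge1$. There are at most $q(q+1)/2+2$ rows, so $G$ has at most $k(k+1)/2+1\le k^2$ vertices. By Lemmas 3.1 and 3.4, $\Delta_{\mathbf c'}$ is a unimodular triangulation refining $\Delta_{\mathbf c}$.

Let $\mathbf u$ be of type A, B or C. Its positive support is a non-face, so it contains a minimal non-face $P$. The vector $\mathbf u_P$ is improving and satisfies $\mathbf u_P^+=\mathbf 1_P\le\mathbf u^+$. Lemma 3.5 gives $\mathbf u=\mathbf u_P$.

There are $(2^m-1)(2^l-1)$ vectors of type A, and $2^m(2^l-1)$ of types B and C together. Their total is $(2^{m+1}-1)(2^l-1)$. Lemma 2.1 finishes the proof. $\square$

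**Corollary 3.6.** *For $k\ge3$ we have $(2^{\lceil k/2\rceil}-1)(2^{\lfloor k/2\rfloor}-1)\le B(k)\le2^k-1$. The lower bound also holds for smooth toric Fano varieties.*

*Proof.* The upper bound is Remark 2.3. In Theorem 3.3 the polyhedron $Q_{\mathbf c'}$ is bounded, and by Lemma 3.1 all $d+k$ columns are rays of its normal fan. This fan is complete, projective and nonsingular, and its primitive collections are the minimal non-faces.

The count of minimal non-faces does not depend on the sizes of the sets $Z_j$. So Remark 3.2 gives the statement about Fano varieties. $\square$

## 4. Computation

We now ask how hard it is to check a given perturbation. For a triangulation, this is the same as testing $\mathbf yA\le\mathbf c'$ for the TDI property, by Lemma 2.4.

**Theorem 4.1.** *Deciding whether $\Delta_{\mathbf c'}$ is a unimodular triangulation is coNP-complete in each of the following cases.*

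1. *$A$ is the set packing matrix of a split graph, $\mathbf c'$ is an integer vector written in unary, and $\Delta_{\mathbf c'}$ is known to be a triangulation refining $\Delta_{\mathbf c}$.*
2. *$A$ is the set packing matrix of a chordal graph and $\mathbf c'=(1,\dots,1)$.*

*In case 1, the Exponential Time Hypothesis excludes a running time of $2^{o(n)}$ times a polynomial in the input size.*

Inspecting all $d$-element sets of columns takes time $2^n$ times a polynomial. So the last bound is tight up to the constant in the exponent.

We reduce from Vertex Cover. As in [3], a solution is encoded by a balanced tree of weights. As in [6], odd cycles are the source of non-integrality. The additional task here is to exclude degeneracy in every instance.

Let $(U,E)$ be a graph with $E\ne\emptyset$, let $1\le h\le|U|$, and put $M:=|E|+1$. Define a graph $F$ on the node set $U\cup E\cup\{\rho,\rho',\rho''\}$ as follows. Join $\rho$ to every $u\in U$, join each $e\in E$ to its two ends, and add the triangle $\rho\rho'\rho''$. This triangle is the only odd cycle of $F$. Give the nodes the positive weights
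$$\omega_e:=8,\qquad\omega_u:=8M,\qquad\omega_\rho:=8(hM-|E|)+3,\qquad\omega_{\rho'}:=2,\qquad\omega_{\rho''}:=4 .$$
For nonnegative integer capacities $\kappa$ on the nodes and edges of $F$, consider the program
$$\Phi(\kappa):\quad\text{maximize }\omega\cdot\xi\quad\text{subject to}\quad0\le\xi_i\le\kappa_i,\quad\xi_i+\xi_j\le\kappa_{ij}\ \ (ij\text{ an edge of }F).$$

**Lemma 4.2.** *Every $\Phi(\kappa)$ has a unique optimum. This optimum is non-integer for some $\kappa$ if and only if $(U,E)$ has a vertex cover of size $h$.*

*Proof.* **Uniqueness.** An edge direction $z$ of the feasible region spans the solutions of some equations of the forms $z_i=0$ and $z_i+z_j=0$. After scaling, $z$ vanishes outside a connected node set $C$, and it takes the values $\pm1$ alternately along a spanning tree of $C$. There are three cases.

- If $\rho\in C$, then $\omega\cdot z$ is odd.
- If $C\subseteq\{\rho',\rho''\}$, then $|\omega\cdot z|$ is $2$ or $4$.
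- If $C\subseteq U\cup E$, then $\omega\cdot z=\pm8\,(M|C\cap U|-|C\cap E|)$. This is nonzero because $|C\cap E|<M$.

So the objective is constant on no edge of the feasible region, and the optimum is unique.

**From a non-integer optimum to a cover.** Choose as many linearly independent constraints tight at the optimum as $F$ has nodes, in such a way that $\omega$ is a combination of their outer normals with multipliers $y\ge0$. Consider the spanning subgraph of $F$ formed by the chosen edge constraints. Each of its components is either a tree carrying exactly one chosen node constraint, or has exactly one cycle, which is odd, and carries no chosen node constraint.

On components of the first kind the optimum is integer. So some component consists of the triangle together with a tree that contains $\rho$ and has its other nodes in $U\cup E$. Let $U'\subseteq U$ and $E'\subseteq E$ be these other nodes.

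At each node $i$ of this component, the multipliers of the incident edges add up to $\omega_i$. Adding these equations over $\{\rho\}\cup E'$ and subtracting them over $U'$ gives
$$8\bigl((h-|U'|)M-|E|+|E'|\bigr)+3=y_{\rho\rho'}+y_{\rho\rho''}=6-2y_{\rho'\rho''}.$$
Since $0\le y_{\rho'\rho''}\le2$, the right hand side lies between $2$ and $6$. Hence $(h-|U'|)M=|E|-|E'|$. As $0\le|E|-|E'|<M$, we get $E'=E$ and $|U'|=h$. Every $e\in E$ has a neighbour in the tree, so $U'$ is a vertex cover.

**From a cover to a non-integer optimum.** Let $U'$ be a vertex cover of size $h$, and assign to each $e\in E$ an end $u(e)\in U'$. Give capacity $0$ to the nodes of $U\setminus U'$, and capacity $1$ to all other nodes and to all edges. The point equal to $0$ on $U\setminus U'$ and to $1/2$ elsewhere is feasible. The following nonnegative multipliers on tight constraints show that it is optimal:
$$y_{u(e)e}=8,\qquad y_{\rho u}=8M-8\,|\{e:u(e)=u\}|\quad(u\in U'),$$
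$$y_{\rho\rho'}=\tfrac12,\qquad y_{\rho\rho''}=\tfrac52,\qquad y_{\rho'\rho''}=\tfrac32,$$
together with the multiplier $8M$ on the constraint $\xi_u\le0$ for each $u\in U\setminus U'$. $\square$

*Proof of Theorem 4.1.* The problem is in coNP. A vertex of $Q_{\mathbf c'}$ whose tight columns do not form a lattice basis certifies a negative answer.

To apply Lemma 3.1 we must include the row $[q]$, which does not occur in $\Phi$. We make it harmless by doubling the columns. Number the nodes of $F$ by $1,\dots,p$. Take two columns $i$ and $i^*$ for each node $i$, so that $q=2p$. The rows are $\emptyset$, $[q]$, the pairs $\{i,i^*\}$, and the edges $\{i,j\}$ of $F$. With $\Omega:=1+\max_i\omega_i$, put
$$w_{i^*}:=i\,\Omega,\qquad w_i:=i\,\Omega+\omega_i .$$

Consider an optimum $\xi$ of $\Pi(\gamma)$, and let $s_i:=\xi_i+\xi_{i^*}$. Suppose $s_i<\gamma_{\{i,i^*\}}$. Then the row $[q]$ is tight, since otherwise $\xi_{i^*}$ could be raised. Moreover $s_j=0$ for all $j<i$, since otherwise moving a small amount from $j$ or $j^*$ to $i^*$ would increase the objective.

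Thus $s$ is the integer vector obtained by filling the capacities $\gamma_{\{i,i^*\}}$ in the order $p,p-1,\dots,1$, until $\gamma_{[q]}$ is exhausted or all of them are full. With $s$ fixed, $\Pi(\gamma)$ becomes $\Phi(\kappa)$, where $\kappa_i=s_i$ and $\kappa_{ij}=\gamma_{\{i,j\}}$. Every $\kappa$ arises in this way, by taking $\gamma_{[q]}$ large.

Put $N:=w([q])+|\mathcal R|+2$. By Lemmas 3.1 and 4.2, $\Delta_{\mathbf c'}$ is a triangulation refining $\Delta_{\mathbf c}$. It is unimodular exactly when $(U,E)$ has no vertex cover of size $h$.

All numbers involved are polynomially bounded in $|U|+|E|$. Taking $Z_0=\emptyset$ and $|Z_j|=1$ proves case 1. Taking the sizes of Remark 3.2 proves case 2.

In case 1 we have $n=O(|U|+|E|)$. Under the Exponential Time Hypothesis, Vertex Cover cannot be solved in time $2^{o(|U|+|E|)}$ [12]. This gives the last assertion. $\square$

Thus, unless P = NP, a polynomial perfectness test along the lines of [13] cannot rest on a general test for unimodular fans. It must use more about the perturbation than that it is small and makes the polytope simple.

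Theorem 3.3 concerns one perturbation of one graph for each $k$, and one might hope to avoid large test-sets by choosing the perturbation well. The following simpler example shows that this gains at most a factor of order $\sqrt k$ in the worst case. The use of complete bipartite graphs for such bounds goes back to Hoşten [11].

**Proposition 4.3.** *Let $A$ be the set packing matrix of the line graph of $K_{a,a}$, where $a\ge2$. This graph is perfect and has $k=2a$ maximal cliques. For every unimodular triangulation $\Delta_{\mathbf c'}$ refining $\Delta_{\mathbf c}$, every test-set for $\mathrm{IP}_{A,\mathbf c'}$ has at least $\binom k{k/2}-1$ elements.*

*Proof.* The maximal cliques correspond to the nodes of $K_{a,a}$. A vector of $L$ has arbitrary integer entries $u_i$ at the nodes, and the entry $u_i+u_j$ at the edge $ij$.

Take nonempty sets $I$ and $I'$ of equal size, one in each colour class. Let $\mathbf u\in L$ have node entries $\mathbf 1_I-\mathbf 1_{I'}$. Optima for $\mathbf c'$ are unique, so $\mathbf u^+$ and $\mathbf u^-$ are not both supported on faces of $\Delta_{\mathbf c'}$. By symmetry, suppose that $\operatorname{supp}(\mathbf u^+)$ contains a minimal non-face $P$, and put $\mathbf u':=\mathbf u_P$.

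Since $\beta_P$ is also optimal for $\mathbf c$, the node entries of $\mathbf u'$ have a nonnegative sum. They are at most $1$ on $I$, at most $0$ elsewhere, and not all zero. So $u'_i=1$ for some $i\in I$. For $j\in I'$, the entry of $\mathbf u$ at the edge $ij$ is $0$, and therefore $u'_j\le-1$. As $|I|=|I'|$, the sum can be nonnegative only if $\mathbf u'=\mathbf u$.

There are $\binom{2a}a-1$ such pairs of sets, and Lemma 2.1 applies. $\square$

Our results leave the second term of $B(k)$ undetermined.

**Problem 4.4.** By Corollary 3.6, $2^k-B(k)=O(2^{k/2})$. Does this difference grow exponentially with $k$?

## References

[1] V. V. Batyrev, On the classification of smooth projective toric varieties, *Tohoku Math. J.* 43 (1991), 569–585.

[2] V. V. Batyrev, On the classification of toric Fano 4-folds, arXiv:math/9801107.

[3] R. Chandrasekaran, S. N. Kabadi and K. G. Murty, Some NP-complete problems in linear programming, *Oper. Res. Lett.* 1 (1982), 101–104.

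[4] S. Choi, H. Jang and M. Vallée, Complete non-singular toric varieties with Picard number 4, arXiv:2504.18134.

[5] S. Choi and H. Park, Wedge operations and torus symmetries II, arXiv:1507.08306.

[6] G. Ding, L. Feng and W. Zang, The complexity of recognizing linear systems with certain integrality properties, *Math. Program.* 114 (2008), 321–334.

[7] J.-P. Doignon, Convexity in cristallographical lattices, *J. Geom.* 3 (1973), 71–85.

[8] D. R. Fulkerson, Anti-blocking polyhedra, *J. Combin. Theory Ser. B* 12 (1972), 50–71.

[9] B. Guenin and L. Tunçel, Generalizations of total dual integrality, arXiv:2503.07925.

[10] C. Haase and I. V. Melnikov, The reflexive dimension of a lattice polytope, *Ann. Comb.* 10 (2006), 211–217.

[11] S. Hoşten, On the complexity of smooth projective toric varieties, arXiv:alg-geom/9611010.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001), 512–530.

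[13] E. O'Shea and A. Sebő, Alternatives for testing total dual integrality, arXiv:0803.2065.

[14] J. Pap, Recognizing conic TDI systems is hard, *Math. Program.* 128 (2011), 43–48.

[15] C. H. Papadimitriou and M. Yannakakis, On recognizing integer polyhedra, *Combinatorica* 10 (1990), 107–109.

[16] H. E. Scarf, An observation on the structure of production sets with indivisibilities, *Proc. Natl. Acad. Sci. USA* 74 (1977), 3637–3641.

[17] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[18] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.
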